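# The Limits of Convex Representations for Security Games with Resource Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the security game of Bai et al. (IJCAI 2022), a defender randomizes over allocations of a limited resource to targets with different defending requirements. If the targets are isolated, the defending result predicted by a linear program can be achieved with $\theta_{\max}$ extra resource, where $\theta_{\max}$ is the largest requirement. This fails when neighbors in a network share resource, and Bai et al. ask for tighter lower bounds in that setting.

We study how accurate any convex relaxation of the feasible pairs of cost and coverage can be, whatever its size. For every connected network $G$ of bounded degree, achieving the prediction of the best relaxation takes $\Theta(\beta(G))\cdot\theta_{\max}$ extra resource, in the worst case over requirements, values and edge weights in $[0,1]$. Here $\beta(G)$ is a signed version of the bisection width. A class of connected networks admits an $O(\theta_{\max})$ guarantee if and only if it has bounded cutwidth. Among bounded-degree networks with $n$ nodes, the worst case is $\Theta(\log n)\cdot\theta_{\max}$ for trees, $\Theta(\sqrt n)\cdot\theta_{\max}$ for planar networks and $\Theta(n)\cdot\theta_{\max}$ in general. These three lower bounds hold with uniform requirements and values, and against every lower bound that is convex in the budget. Our upper bound is an existence result.

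## 1 Introduction

A Stackelberg security game has a defender, who commits to a randomized allocation of resource, and an attacker, who then picks a target. The defender has exponentially many pure strategies, so these games are usually solved through a *compact representation*: a convex program over the probabilities with which the targets are defended [Kiekintveld et al., 2009; Korzhyk et al., 2010].

Bai et al. [2022] examined this approach when each target $u$ has its own threshold $\theta_u$, the amount of resource needed to defend it. Let $\mathsf{OPT}_m(R)$ be the smallest loss of a mixed strategy with budget $R$. Let $\mathsf{OPT}_f(R)$ be the value of the fractional relaxation, in which a target that receives part of its threshold counts as partly defended. For isolated targets they proved that

$$\mathsf{OPT}_m(R+\theta_{\max})\le \mathsf{OPT}_f(R)\le \mathsf{OPT}_m(R). \tag{1}$$

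As $\mathsf{OPT}_f$ is convex in $R$, the relaxation is then nearly exact for large budgets. They also showed, on complete bipartite graphs, that the first inequality fails when neighbors share resource, even if the budget is multiplied by a constant. They left tighter lower bounds for that model as an open problem.

The fractional relaxation already fails on paths.

**Example 1.** Take a path on $n=2k$ nodes whose edges alternately share everything and nothing, so that the nodes form $k$ pairs that pool their resource. In each pair, node $u$ has threshold $1$ and value $1$, and node $v$ has threshold $1/2$ and value $2$. Giving $1/3$ to each pair shows that $\mathsf{OPT}_f(k/3)\le 2/3$. A mixed strategy with loss at most $2/3$ must defend $u$ with probability at least $1/3$, and $v$ with probability at least $2/3$. A pair needs at least $1/2$ per defended node, so the budget must be at least $k/2$. The extra resource is at least $n/12$.

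This example is easy to repair by adding the inequality that we just used to the linear program. One could add further valid inequalities, or use a semidefinite program, or allow exponential size. This leads to our question.

*On which networks does some convex representation satisfy a guarantee like (1), and how much extra resource does the best one need?*

### 1.1 Our Contributions

Every convex representation is dominated by one benchmark, $\mathsf{OPT}_a(R)$, in which the budget has to hold only on average. For isolated targets it equals $\mathsf{OPT}_f(R)$. We define the *surcharge* $\sigma(G)$ of a network as the smallest $s$ such that all instances on $G$ satisfy

$$\mathsf{OPT}_m(R+s\cdot\theta_{\max})\le \mathsf{OPT}_a(R).$$

Thus $\sigma(G)$ is the best coefficient of $\theta_{\max}$ that a convex representation can achieve in (1).

**Lower Bounds on Uniform Instances.** We first take all thresholds and values equal to one and all edge weights equal. The extra resource is then $\Omega(\log n)$ on complete binary trees, $\Omega(\sqrt n)$ on square grids and $\Omega(n)$ on 3-regular expanders (Theorem 1). This holds for every lower bound on $\mathsf{OPT}_m$ that is convex in $R$, however it is obtained. On expanders, every such bound misses the optimal loss by an additive constant at some budget.

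**A Characterization for Each Network.** The *signed bisection width* $\beta(G)$ measures the boundary needed to split node weights from $[-1,1]$ evenly, for the worst choice of weights (Definition 4). For every connected network of maximum degree $\Delta\ge2$ we prove (Theorems 2 and 3)

$$\max\left\{\frac{\Delta}{4},\ \frac{\beta(G)}{9000\,\Delta^{14}}\right\}\le\sigma(G)\le 28\,\beta(G).$$

Hence $\sigma(G)=\Theta(\beta(G))$ when the degree is bounded. The lower bound is our main result. Its instance is built on the given network, with non-uniform thresholds and values, and with some edge weights equal to zero. We have not optimized the constants or the exponent.

**Where the Additive Guarantee Survives.** A class of connected networks has bounded surcharge if and only if it has bounded cutwidth (Corollary 2). This statement assumes no degree bound. For example, $84\,\theta_{\max}$ extra resource suffices on every path, while no constant multiple of $\theta_{\max}$ suffices on binary trees.

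The lower bounds need no complexity assumption. The upper bound shows that a mixed strategy exists. We do not claim that this strategy, or $\mathsf{OPT}_a$, can be computed efficiently.

Section 2 gives the definitions. Section 3 proves the lower bounds, and Section 4 proves the upper bound and the corollaries.

### 1.2 Other Related Works

The sharing model is due to Li et al. [2020], who study pure strategies. The closest work is that of Bai et al. [2022], which also has a journal version [Bai et al., 2025]; we quote the arXiv version. Their bipartite example separates $\mathsf{OPT}_a$ from $\mathsf{OPT}_m$ as well, but it relies on large degrees. Our bound $\Delta/4$ is a simple variant of it. Xu [2016] relates the complexity of security games to optimization over the defender's pure strategies.

Budgets that hold in expectation are standard in General Lotto games, including games on networks [Aghajan et al., 2023]. For separable problems, a small gap between a problem and its convexification is a classical phenomenon [Aubin and Ekeland, 1976]. Resource sharing destroys separability.

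We borrow three ideas. The halving step in Lemma 6 adapts the multi-balanced bisections of Kiwi et al. [2001] and Steurer [2006, Lemma 8]. Sharing a cost according to dual prices goes back to Owen [1975]. The logarithmic bound for trees is a weighted form of the known fact that, in a complete tree, all sets of a suitable size have a large boundary [Otachi and Yamazaki, 2008; Bharadwaj and Chandran, 2009].

## 2 Preliminaries

A *network* is a connected simple graph $G=(V,E)$ with $n\ge3$ nodes and maximum degree $\Delta$. We write $N(u)$ for the set of neighbors of $u$. For $S\subseteq V$, let $\mathrm{cut}(S)$ be the number of edges between $S$ and $V\setminus S$. Let $\partial S$ be the set of endpoints of these edges, on both sides. For a vector $\mathbf z$ we write $z(S)=\sum_{u\in S}z_u$, and $\|\mathbf z\|$ is the $L_1$ norm.

An *instance* on $G$ gives each node a threshold $\theta_u>0$ and a value $\alpha_u\ge0$, and each edge a weight $w_{uv}\in[0,1]$. Let $W$ be the symmetric matrix of weights, with zeros on the diagonal and on non-edges.

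**Definition 1 (Strategies).** A *pure strategy* is a vector $\mathbf r\in\mathbb R_{\ge0}^V$, and its *cost* is $\|\mathbf r\|$. The defending powers are $\boldsymbol\pi(\mathbf r)=(I+W)\mathbf r$. The *status* $x_u(\mathbf r)$ is $1$ if $\pi_u(\mathbf r)\ge\theta_u$, in which case $u$ is defended, and $0$ otherwise. A *mixed strategy* $(D,\mathbf p)$ is a distribution $\mathbf p$ on a finite set $D$ of pure strategies. Its status is $\mathbf x=\sum_{\mathbf r\in D}p(\mathbf r)\mathbf x(\mathbf r)$, and its *defending result*, or loss, is $\max_u(1-x_u)\alpha_u$.

Let $\mathsf{OPT}_m(R)$ be the smallest defending result when every $\mathbf r\in D$ has cost at most $R$. Let $\mathsf{OPT}_a(R)$ be the smallest defending result when the expected cost is at most $R$. Both minima are attained, since it suffices to keep, for each set of nodes, one cheapest pure strategy that defends it.

**Definition 2 (Convex Representation).** A *convex representation* of an instance is a convex set $Q\subseteq\mathbb R\times\mathbb R^V$ that contains $(\|\mathbf r\|,\mathbf x(\mathbf r))$ for every pure strategy $\mathbf r$. It gives the bound

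$$\mathsf{OPT}_Q(R)=\inf\Big\{\max_u\,(1-x_u)\alpha_u:\ (\kappa,\mathbf x)\in Q,\ \kappa\le R\Big\}.$$

The set $Q$ may depend on the instance in any way, but the budget enters only through the constraint $\kappa\le R$. The fractional relaxation is the case in which $Q$ consists of the pairs $(\|\mathbf r\|,\mathbf x)$ with $\mathbf r\ge0$ and $0\le x_u\le\min\{1,\pi_u(\mathbf r)/\theta_u\}$.

**Lemma 1.** *Every convex representation satisfies $\mathsf{OPT}_Q\le\mathsf{OPT}_a\le\mathsf{OPT}_m$, and one of them satisfies $\mathsf{OPT}_Q=\mathsf{OPT}_a$. The function $\mathsf{OPT}_a$ is convex. If $W=0$, then $\mathsf{OPT}_a=\mathsf{OPT}_f$.*

*Proof.* The smallest convex representation is the convex hull of the pairs $(\|\mathbf r\|,\mathbf x(\mathbf r))$. Its points are the pairs of expected cost and status of mixed strategies, so its bound is $\mathsf{OPT}_a$. A budget that always holds also holds on average, so $\mathsf{OPT}_a\le\mathsf{OPT}_m$. Mixing two mixed strategies averages their expected costs and their statuses, which gives convexity. If $W=0$, a fractional allocation $\mathbf r$ is matched by giving $\theta_u$ to each node $u$ independently with probability $\min\{1,r_u/\theta_u\}$. ∎

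**Definition 3 (Surcharge).** The *surcharge* $\sigma(G)$ is the infimum of all $s\ge0$ such that $\mathsf{OPT}_m(R+s\theta_{\max})\le\mathsf{OPT}_a(R)$ for all instances on $G$ and all $R\ge0$.

By Lemma 1, for each $s<\sigma(G)$ there are an instance and a budget such that $\mathsf{OPT}_m(R+s\theta_{\max})>\mathsf{OPT}_Q(R)$ for all convex representations $Q$.

**Definition 4 (Signed Bisection Width).**

$$\beta(G)=\max_{\boldsymbol\mu\in[-1,1]^V}\ \min_{S\subseteq V}\ \Big(|\partial S|+\big|\mu(S)-\mu(V\setminus S)\big|\Big).$$

Recall that the *cutwidth* $\mathrm{cw}(G)$ is the minimum, over all orderings of $V$, of the largest $\mathrm{cut}(S)$ of a prefix $S$.

**Lemma 2.** *We have $1\le\beta(G)\le\min\{n,\,2\,\mathrm{cw}(G)+1\}$. If $G$ contains a subdivision of $G'$, then $\beta(G)\ge\beta(G')$.*

*Proof.* Taking $\boldsymbol\mu$ to be the indicator of one node gives $\beta\ge1$, and taking $S=\emptyset$ gives $\beta\le n$. Along the prefixes $S$ of an optimal ordering, $\mu(S)-\mu(V\setminus S)$ moves from $-\mu(V)$ to $\mu(V)$ in steps of size at most $2$. For some prefix its absolute value is at most $1$, and this prefix has $|\partial S|\le2\,\mathrm{cw}(G)$.

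For the last claim, put a maximizing weight vector for $G'$ on the branch nodes of the subdivision, and zero elsewhere. Given $S\subseteq V$, let $S'=S\cap V(G')$. The two sets have the same imbalance. Each $u$ in the boundary of $S'$ in $G'$ has a subdivided edge leading to the other side. Follow it from $u$, and map $u$ to the last node before the first change of side. This node lies in $\partial S$ and is on the same side as $u$. The map is injective, because the subdivided edges are internally disjoint and the two ends of such an edge are on different sides. ∎

## 3 Lower Bounds

Both constructions have two efficient pure strategies. A convex representation must accept a coin flip between them, which meets the budget on average. To meet the budget in every outcome, the defender has to use one strategy on part of the network and the other on the rest. We design the instances so that resource is wasted along the boundary between the parts.

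### 3.1 Uniform Instances

The *uniform instance* on $G$ has $\theta_u=\alpha_u=1$ for all nodes and weight $1/(4\Delta)$ on all edges. By a family of *expanders* we mean graphs with $\mathrm{cut}(S)\ge\delta\min\{|S|,|V\setminus S|\}$ for all $S$ and a fixed $\delta>0$. Such 3-regular graphs exist for all large even $n$ [Bollobás, 1988].

**Theorem 1.** *Let $G$ be a complete binary tree, a square grid or a 3-regular expander, with $n$ sufficiently large. For the uniform instance on $G$ there are a budget $R$ and a number $\gamma$ of order $\Omega(\log n)$, $\Omega(\sqrt n)$ or $\Omega(n)$, respectively, such that every convex function $h\le\mathsf{OPT}_m$ on $[0,\infty)$ satisfies*

$$\mathsf{OPT}_m(R+\gamma)\ge h(R)+\gamma/n.$$

*In particular, $\sigma(G)\ge\gamma$.*

The rows of $W$ sum to at most $1/4$. Hence $\mathbf y\mapsto\mathbf 1-W\mathbf y$ is a contraction that maps $[0,1]^V$ into $[3/4,1]^V$. Its unique fixed point $\mathbf y$ satisfies $(I+W)\mathbf y=\mathbf 1$. Let $Y=y(V)\in[3n/4,n]$. The pure strategy $\mathbf y$ defends all nodes at cost $Y$.

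**Lemma 3.** *In the uniform instance, a pure strategy $\mathbf r$ that defends exactly the set $S$ has*

$$\|\mathbf r\|\ge y(S)+\frac{\mathrm{cut}(S)}{8\Delta}.$$

*Proof.* Let $\epsilon=1/(4\Delta)$, and let $\xi_u=\pi_u(\mathbf r)-x_u(\mathbf r)\ge0$ be the unused power at $u$. As $W$ is symmetric,

$$\|\mathbf r\|=\sum_u y_u\pi_u(\mathbf r)\ge y(S)+\tfrac34\|\boldsymbol\xi\|.$$

Every node has $r_v\le\pi_v(\mathbf r)\le1+\xi_v$. So each $u\in S$ has

$$r_u\ge1-\epsilon\, r(N(u))\ge\tfrac34-\epsilon\,\xi(N(u)).$$

An edge from $u\in S$ to $v\notin S$ contributes $\epsilon r_u$ to $\pi_v(\mathbf r)=\xi_v$. Summing over these edges gives

$$\|\boldsymbol\xi\|\ge\tfrac34\epsilon\,\mathrm{cut}(S)-\epsilon^2\Delta^2\|\boldsymbol\xi\|.$$

Since $\epsilon^2\Delta^2=1/16$, we obtain $\|\boldsymbol\xi\|\ge\frac23\epsilon\,\mathrm{cut}(S)$, and the lemma follows. ∎

**Proof of Theorem 1.** We will find $R\in(0,Y)$ and $\gamma>0$ of the stated order such that

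$$|y(S)-R|+\frac{\mathrm{cut}(S)}{8\Delta}\ge3\gamma\qquad\text{for all }S\subseteq V. \tag{2}$$

We first show that this suffices. Suppose a pure strategy of cost at most $R+\gamma$ defends exactly $S$, and let $d=y(S)-R$. Lemma 3 gives $\mathrm{cut}(S)/(8\Delta)\le\gamma-d$. Then (2) gives $|d|-d\ge2\gamma$, that is, $d\le-\gamma$. So every mixed strategy with budget $R+\gamma$ has $\sum_uy_ux_u\le R-\gamma$, and

$$\mathsf{OPT}_m(R+\gamma)\ge1-\frac{R-\gamma}{Y}.$$

On the other hand, $h(0)\le1$ and $h(Y)\le0$, so $h(R)\le1-R/Y$. The theorem follows from $Y\le n$; for its last claim take $h=\mathsf{OPT}_a$.

*Grids and expanders.* Take $R=Y/2$. If $|y(S)-R|<Y/4$, then both $S$ and its complement have at least $3n/16$ nodes. In an expander this gives $\mathrm{cut}(S)=\Omega(n)$. In a grid, if each side contains a full row, then all $\sqrt n$ columns are cut. Otherwise one side contains no full row. That side meets at least $3\sqrt n/16$ rows, and each of them is cut. This proves (2) in both cases.

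*Trees.* Let the tree have $k$ levels, so that $n=2^k-1$. By uniqueness, $\mathbf y$ is constant on each level. Thus the $y$-weight of the subtree rooted at a node takes at most $k$ values. The indicator of $S$ is a signed sum of indicators of such subtrees: one for each cut edge, and one for the root if it lies in $S$.

Let $j=\lfloor k/10\rfloor$. If $\mathrm{cut}(S)<j$, then $y(S)$ is a sum of at most $j$ terms from a fixed list of $2k$ numbers. The number of such sums is at most

$$\binom{2k+j}{j}\le(21e)^{k/10}\le1.5^k.$$

For large $k$ we have $2k\cdot1.5^k<Y$. So some $R\in(0,Y)$ is at distance at least $k$ from all these sums, and (2) holds with $\gamma=j/72$. ∎

### 3.2 A Lower Bound for Every Network

**Theorem 2.** *Every network satisfies $\sigma(G)\ge\max\{\Delta/4,\ \beta(G)/(9000\,\Delta^{14})\}$.*

We begin with the first term.

**Lemma 4.** *Every network satisfies $\sigma(G)\ge\Delta/4$.*

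*Proof.* Let $v$ have degree $\Delta$. Give the edges at $v$ weight $2/\Delta$, and the neighbors of $v$ value $1$. All other weights and values are $0$, and all thresholds are $1$. Putting $\Delta/2$ on $v$ defends all its neighbors, so $\mathsf{OPT}_a(\Delta/4)\le1/2$. If $r_v<\Delta/2$, defending at least half of the neighbors costs at least

$$r_v+\frac\Delta2\Big(1-\frac{2r_v}\Delta\Big)=\frac\Delta2.$$

Hence $\mathsf{OPT}_m(R')>1/2$ for every $R'<\Delta/2$. ∎

If some node is adjacent to all others, then $\beta(G)\le n=\Delta+1$, and Lemma 4 proves Theorem 2. We therefore assume that every node has a node at distance exactly $2$. Write $\beta=\beta(G)$, fix $\boldsymbol\mu$ attaining the maximum in Definition 4, and let

$$\gamma=\frac{\beta}{9000\,\Delta^{10}}.$$

#### Overview

The uniform instance is not enough here. If $G$ has a long pendant path, the defender can tune the total cost by defending a suitable part of that path, with almost no waste. We need two strategies whose difference in cost on each region is dictated by $\boldsymbol\mu$, so that it may be zero or negative. Switching between them must still be wasteful everywhere.

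We therefore divide $G$ into small cells. One strategy puts resource on the centers of the cells, and the other on the nodes far from the centers. Between these two groups lie nodes of very high value, called joints. Either strategy defends a joint exactly. Using both wastes resource, and using neither exposes the joint.

#### The Instance

**Cells.** Let $C$ be a maximal set of nodes with pairwise distances at least $5$, and call them *centers*. Assign every node to a nearest center, breaking ties by a fixed order on $C$. Let $V_c$ be the *cell* of nodes assigned to $c$. Cells have three properties.

1. $V_c$ contains all nodes within distance $2$ of $c$.
2. Every shortest path from $c$ to a node $u\in V_c$ lies in $V_c$. Indeed, a center preferred to $c$ by a node of the path would also be preferred by $u$.
3. By maximality, $V_c$ lies within distance $4$ of $c$. Hence $|V_c|\le1+\Delta\sum_{i=0}^3(\Delta-1)^i\le K$, where $K=\Delta^4$.

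Let $H$ be the set of neighbors of centers, and let $F=V\setminus(C\cup H)$. Let $J\subseteq H$ be the set of nodes of $H$ that have a neighbor in $F$. These are the *joints*. Each joint is adjacent to exactly one center. Define

$$\rho_u=1\ \ (u\in F),\qquad \rho_u=0\ \ (u\in H),\qquad \rho_c=|F\cap V_c|-\frac{\mu(V_c)}{2K}\ \ (c\in C).$$

A node at distance $2$ from $c$ lies in $F\cap V_c$, so $1/2\le\rho_c\le K$.

**Weights.** Let $\epsilon=1/(8\Delta)$. Edges inside $F$ have weight $\epsilon$. Consider a joint $m$ with center $c$ and with $k_m$ neighbors in $F$. Its edges to $F$ have weight $\epsilon/k_m$, and its edge to $c$ has weight $\epsilon/\rho_c$. All other edges have weight $0$. Every weight is at most $2\epsilon$, so the rows and columns of $W$ sum to at most $1/4$.

**Thresholds and values.** These are listed below. Note that $\theta_{\max}\le K$.

| Node | Threshold | Value |
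|---|---|---|
| $u\in F$ | $1+\epsilon\,\lvert N(u)\cap F\rvert$ | $1$ |
| $c\in C$ | $\rho_c$ | $1$ |
| $m\in J$ | $\epsilon$ | $2n/\gamma$ |
| $u\in H\setminus J$ | $\epsilon$ | $0$ |

**Two strategies.** Let $\mathbf a$ equal $\boldsymbol\rho$ on $F$, and let $\mathbf b$ equal $\boldsymbol\rho$ on $C$. Both are zero elsewhere. Under $\mathbf a$, the nodes of $F\cup J$ have power exactly equal to their thresholds, and all other nodes have power $0$. The same holds for $\mathbf b$ and $C\cup J$. Set

$$R=\frac{\|\mathbf a\|+\|\mathbf b\|}2=\|\mathbf b\|+\frac{\mu(V)}{4K}. \tag{3}$$

A fair coin flip between $\mathbf a$ and $\mathbf b$ shows that $\mathsf{OPT}_a(R)\le1/2$.

#### Analysis

We attach a price $y_u$ to each node. Let $y_u=1/2$ on $J$ and $y_u=0$ on $H\setminus J$. On $C\cup F$, choose $y_u\in[3/4,1]$ so that $y_u=1-(W\mathbf y)_u$. Such prices exist by the contraction argument of Section 3.1. The vector $(I+W)\mathbf y$ equals $1$ on $C\cup F$ and is at most $3/4$ on $H$. Thus every pure strategy satisfies

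$$\sum_uy_u\pi_u(\mathbf r)\le\|\mathbf r\|-\tfrac14r(H), \tag{4}$$

with equality when $r(H)=0$. Define the *score* of a status vector and the *waste* of a pure strategy by

$$g(\mathbf x)=\sum_uy_u\theta_ux_u-\sum_{m\in J}(1-x_m),\qquad \Phi(\mathbf r)=\|\mathbf r\|-g(\mathbf x(\mathbf r)).$$

By (4), the waste is nonnegative, and $\Phi(\mathbf a)=\Phi(\mathbf b)=0$. The key lemma says that no pure strategy has both small waste and cost close to $R$.

**Lemma 5.** *Every pure strategy satisfies $\Phi(\mathbf r)+\big|\|\mathbf r\|-R\big|\ge3\gamma$.*

**Proof of Theorem 2.** Let $\mathbf r$ have cost at most $R+\gamma$, and let $d=\|\mathbf r\|-R\le\gamma$. By Lemma 5,

$$g(\mathbf x(\mathbf r))=R+d-\Phi(\mathbf r)\le R+d+|d|-3\gamma\le R-\gamma.$$

Since $g$ is affine, the status $\mathbf x$ of any mixed strategy with budget $R+\gamma$ has $g(\mathbf x)\le R-\gamma$.

Suppose that such a strategy has defending result at most $1/2$. Then $x_u\ge1/2$ on $C\cup F$, and $x_m\ge1-\gamma/(4n)$ on $J$. The vector $\frac12(\mathbf x(\mathbf a)+\mathbf x(\mathbf b))$ equals $1/2$ on $C\cup F$, equals $1$ on $J$, and is zero elsewhere. Its score is $R$. All coefficients of $g$ are nonnegative, and those on $J$ are at most $2$. Hence $g(\mathbf x)\ge R-\gamma/2$, a contradiction.

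We conclude that $\mathsf{OPT}_m(R+\gamma)>1/2\ge\mathsf{OPT}_a(R)$. Therefore $\sigma(G)\ge\gamma/K=\beta/(9000\,\Delta^{14})$. ∎

### 3.3 Proof of Lemma 5

Fix $\mathbf r$ and write $\mathbf x=\mathbf x(\mathbf r)$ and $\Phi=\Phi(\mathbf r)$. Let $\xi_u=\pi_u(\mathbf r)-\theta_ux_u\ge0$. Let $q$ be the number of undefended joints, and let

$$\eta=\xi(C\cup F\cup J)+r(H).$$

Prices on $C\cup F\cup J$ are at least $1/2$, so (4) gives

$$\Phi\ge q+\eta/4. \tag{5}$$

We show that if $\Phi$ is small, then $\mathbf r$ is close to $\mathbf a$ on a union of cells with small boundary, and close to $\mathbf b$ elsewhere.

**Step 1: The statuses nearly determine the allocation.** Let $\hat r_u=\rho_ux_u$ and $\mathbf z=\mathbf r-\hat{\mathbf r}$. Call an edge inside $F$ *broken* if its ends have different statuses, and let $t$ be the number of broken edges. For $c\in C$ we have $\pi_c(\hat{\mathbf r})=\theta_cx_c$. For $u\in F$ we have

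$$\pi_u(\hat{\mathbf r})-\theta_ux_u=\epsilon\sum_{v\in N(u)\cap F}(x_v-x_u).$$

It follows that

$$\sum_{u\in C\cup F}\big|((I+W)\mathbf z)_u\big|\le\xi(C\cup F)+2\epsilon t.$$

Also $z_u=r_u$ on $H$, and $\|W\mathbf z\|\le\|\mathbf z\|/4$. Hence

$$\|\mathbf z\|\le\eta+2\epsilon t+\tfrac14\|\mathbf z\|.$$

A broken edge $uv$ with $x_u=1$ and $x_v=0$ contributes $\epsilon r_u\ge\epsilon(1-|z_u|)$ to $\pi_v(\mathbf r)=\xi_v$. Summing over the broken edges gives

$$\eta\ge\epsilon t-\epsilon\Delta\|\mathbf z\|=\epsilon t-\tfrac18\|\mathbf z\|.$$

The last two inequalities imply $\|\mathbf z\|\le3\eta+\|\mathbf z\|/2$, and so

$$\|\mathbf z\|\le6\eta,\qquad t\le14\Delta\eta. \tag{6}$$

**Step 2: Few cells are inconsistent.** Define the *phase* $\varphi_u=x_u$ for $u\in F$, and $\varphi_c=1-x_c$ for $c\in C$. So phase $1$ means agreement with $\mathbf a$, and phase $0$ means agreement with $\mathbf b$. Call a joint $m$ with center $c$ *broken* if some $u\in N(m)\cap F$ has $\varphi_u\ne\varphi_c$. We have

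$$\pi_m(\hat{\mathbf r})=\epsilon+\frac{\epsilon}{k_m}\sum_{u\in N(m)\cap F}(\varphi_u-\varphi_c).$$

The nonzero terms of this sum all have the same sign. Thus a broken joint has $|\pi_m(\hat{\mathbf r})-\epsilon|\ge\epsilon/\Delta$. If it is also defended, then $\pi_m(\mathbf r)=\epsilon+\xi_m$, and so

$$\frac1{8\Delta^2}=\frac\epsilon\Delta\le\xi_m+\big|((I+W)\mathbf z)_m\big|.$$

Over all joints, the right-hand sides sum to at most $\eta+\frac54\|\mathbf z\|\le8.5\,\eta$. So at most $q+68\Delta^2\eta$ joints are broken.

Call a cell *bad* if it contains a broken joint or an end of a broken edge, and *good* otherwise. By (5), (6) and $\Delta\ge2$, the number $B$ of bad cells satisfies

$$B\le2t+q+68\Delta^2\eta\le q+82\Delta^2\eta\le328\,\Delta^2\Phi. \tag{7}$$

Let $V_c$ be a good cell and let $u\in F\cap V_c$. By property 2, a shortest path from $c$ to $u$ passes through a joint of $V_c$ and then stays in $F\cap V_c$. Nothing on this path is broken, so $\varphi_u=\varphi_c$.

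**Step 3: The phases give a bisection.** Let $S$ be the union of the cells $V_c$ with $\varphi_c=1$. By property 1, an edge between different cells has both ends in $F$. If both cells are good, the edge is not broken, and the two centers have the same phase. So every edge cut by $S$ has an end in a bad cell, and

$$|\partial S|\le(\Delta+1)KB\le K^2B.$$

For a good cell, the definition of $\rho_c$ gives

$$\hat r(V_c)=\rho_c+\varphi_c\,\frac{\mu(V_c)}{2K}.$$

For a bad cell, both sides of this equation lie in $[0,2K]$. Summing over the cells, $\|\hat{\mathbf r}\|$ differs from $\|\mathbf b\|+\mu(S)/(2K)$ by at most $2KB$. By (3) and (6),

$$|\mu(S)-\mu(V\setminus S)|=4K\,\Big|\|\mathbf b\|+\frac{\mu(S)}{2K}-R\Big|\le4K\Big(\big|\|\mathbf r\|-R\big|+6\eta+2KB\Big).$$

By the choice of $\boldsymbol\mu$, and then by (5) and (7),

$$\beta\le9K^2B+24K\eta+4K\big|\|\mathbf r\|-R\big|\le3000\,\Delta^{10}\Big(\Phi+\big|\|\mathbf r\|-R\big|\Big).$$

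This is the claimed inequality. ∎

## 4 A Matching Upper Bound

We now show that Theorem 1 has the right order, and that Theorem 2 is tight up to a constant factor on networks of bounded degree. Throughout, $\beta=\beta(G)$.

**Theorem 3.** *For every instance on a network $G$ and every $R\ge0$,*

$$\mathsf{OPT}_m(R+28\beta\,\theta_{\max})\le\mathsf{OPT}_a(R).$$

As in Bai et al. [2022], convexity turns this into a bound on the loss. For $R\ge28\beta\theta_{\max}$,

$$0\le\mathsf{OPT}_m(R)-\mathsf{OPT}_a(R)\le\frac{28\beta\,\theta_{\max}}R\cdot\max_u\alpha_u.$$

The grids and expanders of Theorem 1, where $R=\Theta(n)$, have a gap of order $\beta/R$.

The proof replaces a coin flip between two pure strategies by a random partition of the network. Each node must fall on each side with the right probability. Every outcome must have a small boundary and nearly the right cost.

### 4.1 Random Partitions

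**Lemma 6.** *Let $\boldsymbol\mu\in[-1,1]^V$, and let $P\subseteq V$ satisfy $|\partial P|\le13\beta$. Then $P$ has a partition into $P_1$ and $P_2$ such that $|\partial P_i|\le13\beta$ and $|\mu(P_i)-\mu(P)/2|\le\beta$ for $i=1,2$.*

*Proof.* Let $Z=\partial P$. Applying Definition 4 to the indicator of $Z$ gives a partition $V=X_1\cup X_2$ with $|\partial X_1|\le\beta$ and $|Z\cap X_i|\le(|Z|+\beta)/2$. Applying it to the restriction of $\boldsymbol\mu$ to $P\cap X_i$ gives a set $T_i$ with $|\partial T_i|\le\beta$ and

$$\big|\mu(P\cap X_i\cap T_i)-\mu((P\cap X_i)\setminus T_i)\big|\le\beta.$$

Passing to complements if necessary, we may assume that $T_1$ contains at least half of $Z\cap X_1$, and that $T_2$ contains at most half of $Z\cap X_2$.

Let $T=(X_1\cap T_1)\cup(X_2\cap T_2)$. An edge cut by $T$ is cut by $X_1$, $T_1$ or $T_2$, so $|\partial T|\le3\beta$. Moreover,

$$|Z\cap T|\le|Z\cap X_1|+\tfrac12|Z\cap X_2|\le\tfrac14(3|Z|+\beta)\le10\beta,$$

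and symmetrically $|Z\setminus T|\le10\beta$.

Set $P_1=P\cap T$ and $P_2=P\setminus T$. Then $|\mu(P_1)-\mu(P_2)|\le2\beta$, which is the required balance. If $u\in\partial P_1\setminus\partial T$, then $u$ and all its neighbors lie in $T$, and hence $u\in Z\cap T$. Thus $|\partial P_1|\le3\beta+10\beta$. The same argument applies to $P_2$. ∎

**Lemma 7.** *For every $\boldsymbol\mu\in[-1,1]^V$ and $\lambda\in[0,1]$ there is a random set $S\subseteq V$ such that $\Pr[u\in S]=\lambda$ for all $u$, and every outcome satisfies*

$$|\partial S|\le13\beta,\qquad|\mu(S)-\lambda\mu(V)|\le2\beta.$$

*Proof.* Fix $\boldsymbol\mu$, and let $\Lambda$ be the set of $\lambda$ for which the statement holds. The empty set shows that $0\in\Lambda$. If $\lambda\in\Lambda$, taking complements shows that $1-\lambda\in\Lambda$. Also $\lambda/2\in\Lambda$: split each outcome by Lemma 6, and keep one of the two parts uniformly at random. The new error in weight is at most $2\beta/2+\beta=2\beta$.

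These operations generate all dyadic rationals in $[0,1]$. For a general $\lambda$, take dyadic rationals tending to $\lambda$, and pass to a subsequence along which the distributions converge. A set with positive probability in the limit has positive probability in all late terms, so it satisfies both inequalities. ∎

### 4.2 Combining Pure Strategies

Scale the instance so that $\theta_{\max}=1$. Call a pure strategy *minimal* if, for some $U\subseteq V$, it is a cheapest strategy that defends all of $U$. A minimal strategy may put much more than one unit on a node. The next lemma charges its cost to the nodes that benefit, at most one unit each.

**Lemma 8.** *For every minimal strategy $\mathbf a$ there is $\boldsymbol\mu^{\mathbf a}\in[0,1]^V$ such that $\mu^{\mathbf a}(V)=\|\mathbf a\|$, and $a(S)\le\mu^{\mathbf a}(S)+|\partial S\setminus S|$ for all $S\subseteq V$.*

*Proof.* Let $M=I+W$. The strategy $\mathbf a$ minimizes $\|\mathbf r\|$ subject to $\mathbf r\ge0$ and $(M\mathbf r)_u\ge\theta_u$ for $u\in U$. Let $\mathbf y\ge0$ be an optimal dual solution, extended by zero outside $U$. It satisfies $M\mathbf y\le\mathbf 1$, so $y_u\le1$. Set $\mu^{\mathbf a}_u=y_u\theta_u$. By strong duality, $\mu^{\mathbf a}(V)=\|\mathbf a\|$. By complementary slackness, $a_v=a_v(M\mathbf y)_v$ and $y_u\pi_u(\mathbf a)=\mu^{\mathbf a}_u$. Therefore

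$$a(S)=\sum_uy_u\sum_{v\in S}M_{uv}a_v\le\sum_{u\in S\cup\partial S}y_u\pi_u(\mathbf a)\le\mu^{\mathbf a}(S)+|\partial S\setminus S|.\qquad∎$$

**Proof of Theorem 3.** Let $(D,\mathbf p)$ attain $\mathsf{OPT}_a(R)$. We may assume that all strategies in $D$ are minimal. The distributions on $D$ with expected cost at most $R$ form a polytope, each of whose vertices has at most two nonzero coordinates. The vector $\mathbf p$ is a convex combination of these vertices. So it suffices to replace each vertex by a mixed strategy with budget $R+28\beta$ whose status is at least as large at every node.

Consider a vertex that plays $\mathbf a$ with probability $\lambda$ and $\mathbf b$ otherwise. Draw $S$ from Lemma 7 with $\boldsymbol\mu=\boldsymbol\mu^{\mathbf a}-\boldsymbol\mu^{\mathbf b}$. Allocate according to $\mathbf a$ on $S$ and according to $\mathbf b$ on $V\setminus S$. Then add one unit to every node of $\partial S$.

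All nodes of $\partial S$ are defended. Any other node has at least its power under $\mathbf a$ if it lies in $S$, and at least its power under $\mathbf b$ otherwise. Hence $u$ is defended with probability at least $\lambda x_u(\mathbf a)+(1-\lambda)x_u(\mathbf b)$.

By Lemmas 8 and 7, the cost of every outcome is

$$\begin{aligned}
a(S)+b(V\setminus S)+|\partial S|&\le\mu^{\mathbf a}(S)+\mu^{\mathbf b}(V\setminus S)+2|\partial S|\\
&=\|\mathbf b\|+\mu(S)+2|\partial S|\\
&\le\lambda\|\mathbf a\|+(1-\lambda)\|\mathbf b\|+28\beta\ \le\ R+28\beta.\qquad∎
\end{aligned}$$

### 4.3 Classes of Networks

**Corollary 1.** *Fix $\Delta\ge4$. Among networks with $n$ nodes and maximum degree at most $\Delta$, the largest surcharge is $\Theta(\log n)$ for trees, $\Theta(\sqrt n)$ for planar networks, and $\Theta(n)$ in general.*

*Proof.* The lower bounds follow from Theorem 1. To reach every large $n$, attach a path with zero weights, zero values and unit thresholds to a node of degree at most $3$.

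For the upper bounds we use Theorem 3 and Lemma 2. The general case follows from $\beta\le n$. A tree has a node whose removal leaves components with at most $n/2$ nodes. A planar graph has a set of $O(\sqrt n)$ nodes whose removal leaves components with at most $2n/3$ nodes [Lipton and Tarjan, 1979]. List the separator first, and then the components one after another, each ordered recursively. This gives cutwidth $O(\Delta\log n)$ for trees and $O(\Delta\sqrt n)$ for planar graphs. ∎

**Corollary 2.** *A class of networks has bounded surcharge if and only if it has bounded cutwidth.*

*Proof.* Theorem 3 and Lemma 2 give $\sigma(G)\le56\,\mathrm{cw}(G)+28$.

Conversely, suppose that the surcharge is bounded on the class. By Theorem 2, so are $\Delta$ and $\beta$. By Theorems 1 and 3, $\beta$ is unbounded on complete binary trees. Lemma 2 therefore gives a complete binary tree of which no network in the class contains a subdivision. This tree has maximum degree $3$, so it is also excluded as a minor. Graphs that exclude a fixed forest as a minor have bounded pathwidth [Robertson and Seymour, 1983].

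Take a path decomposition with bags of size at most $k$, and order the nodes by the first bag in which they appear. If an edge leaves a prefix, its earlier end lies in the first bag that contains the next node. So the cutwidth is at most $k\Delta$. ∎

## 5 Conclusion and Future Works

We have determined how far the additive guarantee of Bai et al. [2022] extends to resource sharing. With the best convex representation, it holds up to a constant factor exactly on classes of bounded cutwidth. On each network of bounded degree, the worst-case extra resource is $\Theta(\beta(G))\cdot\theta_{\max}$. On the trees, grids and expanders of Theorem 1, a lower bound that needs asymptotically less extra resource cannot be convex in the budget.

Three questions remain. Our two bounds differ by a polynomial in $\Delta$, so the surcharge of networks with large degree is not determined up to a constant factor. We do not know whether Theorem 2, like Theorem 1, holds against every convex function of the budget. Finally, it would be useful to identify the networks on which $\mathsf{OPT}_a$ and the strategy of Theorem 3 can be approximated efficiently.
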